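# Size-Independent Convergence to Optimal Schedules in Multihop Wireless Networks of Bounded Conflict Degree

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Optimal schedules for a multihop wireless network can be computed by repeatedly solving a maximum weighted independent set (MWIS) problem. Wang and Bohacek gave convergence rates for this approach, but their constants depend on the network, and their rate for proportional fairness needs a rank condition on the routes. This paper modifies their algorithm so that its convergence can be bounded in terms of the maximum degree $\Delta$ of the conflict graph alone. Routes are fixed, and the MWIS problems and convex subproblems are solved exactly. For both max-min and proportional fair throughput, the relative error after $n$ iterations is $O(\sqrt{\Delta\log(2\Delta)/n}+\Delta\log^4(2\Delta)/n)$, whatever the number of links, the bit-rates and the flows. No rank condition is needed, and the algorithm still terminates at an exact optimum. Over general conflict graphs, the leading term is optimal up to a factor of order $\sqrt{\log\Delta}$: for all large $\Delta$ and small $\varepsilon$, there are networks in which every schedule with relative error at most $\varepsilon$ uses $\Omega(\Delta/\varepsilon^2)$ assignments.**

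## I. Introduction

A schedule divides time among assignments, that is, among sets of links that can transmit together. A network with $L$ links may have exponentially many assignments, so they are generated as needed. Wang and Bohacek [1] optimize over a small set of assignments, use the Lagrange multipliers as the weights of an MWIS problem, and add its solution to the set. They show that $L$ assignments suffice for an optimal schedule. Their main results state that the error decreases geometrically for max-min throughput, and is at most $a/n$ for proportional fairness if the flow-link incidence matrix has a trivial null space. The constants depend on the network, and in their experiments the number of iterations grows with $L$.

Other methods also have guarantees that deteriorate with the size of the network. Let $\varepsilon$ be the relative error. Cutting-plane methods [2] need a number of MWIS problems of order $L\log(L/\varepsilon)$. Linear rates for Frank–Wolfe methods depend on the geometry of the polytope [3], and the bound of [4] for logarithmic utilities grows with the number of flows. Finite termination of a related scheduling algorithm is shown in [5]. The weakest dependence on $L$ comes from exponential weights [6], [7]. With equal link loads and a conflict graph colored with $\kappa$ colors, they need $O(\kappa\varepsilon^{-2}\log L)$ MWIS problems, and Klein and Young [8] showed that such a logarithm is necessary for general packing and covering. The recent $1/\varepsilon$ rate of [9] uses products with the whole constraint matrix, which here has a column for every assignment.

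Size-independent scheduling guarantees are known for conflict graphs of polynomial growth, which can be cut into small pieces (e.g., [10]). Bounded degree alone does not allow such a partition. This paper shows that it nevertheless suffices. There are two key results.

- A variant of the algorithm of [1], with two MWIS problems per iteration, reaches relative error $\varepsilon$ in
$$O\left(\Delta\log(2\Delta)\,\varepsilon^{-2}+\Delta\log^4(2\Delta)\,\varepsilon^{-1}\right)$$
iterations, for both max-min and proportional fair throughput (Theorem 5). A simpler variant needs $O(\Delta^2\varepsilon^{-2})$ iterations for any concave, homogeneous throughput metric (Theorem 6).
- For large $\Delta$ and small $\varepsilon$, some networks require $\Omega(\Delta\varepsilon^{-2})$ assignments, for both metrics (Theorem 7). Consequently, neither the geometric rate nor the $1/n$ rate of [1] can hold for the relative error with constants that depend only on $\Delta$.

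When $\kappa$ is of order $\Delta$, the leading term replaces the factor $\log L$ of exponential weights by $\log(2\Delta)$. When $\kappa$ is much smaller than $\Delta$, there is a gain only for sufficiently large $L$. For a fixed network and $\varepsilon\to0$, cutting-plane methods have the better bound. We count MWIS problems and make no claim about the time needed to solve one.

The idea is that an MWIS cannot be improved by any local exchange. Service that it withholds from one link is therefore paid, at the current prices, to neighboring links. We keep a small reserve of capacity that absorbs these payments edge by edge. The argument follows the pattern of Blackwell approachability [11]. In place of entropy, whose range is $\log L$, it uses a potential that in the simplest case is the Donsker–Varadhan functional [12] of the conflict graph.

Section II gives the model. Section III presents the algorithm and its convergence, Section IV the lower bound, and Section V concluding remarks. Proofs are in the Appendix.

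## II. System Model and Problem Formulation

Each flow $\phi$ has a fixed nonempty path $P(\phi)$ and a rate $f_\phi\ge0$. Link $x$ has nominal data rate $R_x>0$. Its *load* is
$$\ell_x(\mathbf f)=\frac1{R_x}\sum_{\{\phi\,|\,x\in P(\phi)\}}f_\phi .$$

Interference is described by a nonempty family of *conflict sets*, each with at least two links. Sets of size two are the binary conflicts of [1], and larger sets are its multi-conflicts. An *assignment* is a vector $\mathbf v\in\{0,1\}^L$ whose support contains no conflict set. The set of all assignments is $\overline{\mathcal V}$. By an MWIS problem we mean maximizing a linear function over $\overline{\mathcal V}$.

Two links are *neighbors* in the conflict graph if some conflict set contains both. We write $N(x)$ for the neighbors of $x$, $\Delta$ for the maximum degree, $A$ for the adjacency matrix, and $\Lambda$ for its largest eigenvalue. Thus $1\le\Lambda\le\Delta$.

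Let $\mathcal V(0)$ be a partition of the links into $\kappa\ge2$ assignments. Greedy coloring gives $\kappa\le\Delta+1$, which we assume. Set
$$h=\ln(\kappa+1)>1,\qquad B=4\Delta h,\qquad \mathbf b=\mathbf 1/\kappa .$$

A *schedule* on $\mathcal V\subseteq\overline{\mathcal V}$ is a vector $\boldsymbol\alpha\ge0$ with $\sum_{\mathbf v\in\mathcal V}\alpha_{\mathbf v}\le1$. Its *service* is $\mathbf s(\boldsymbol\alpha)=\sum\alpha_{\mathbf v}\mathbf v$. For example, the uniform schedule on $\mathcal V(0)$ has service $\mathbf b$. A vector $\mathbf p\ge0$ is *schedulable* if $\mathbf p\le\mathbf s(\boldsymbol\alpha)$ for some schedule on $\overline{\mathcal V}$.

A *throughput metric* is a continuous, concave, positively homogeneous function $U\ge0$ of the flow rates that is not identically zero. Such a function is superadditive and nondecreasing. For weights $w_\phi>0$ with sum $W$, the max-min and proportional fair metrics are
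$$U(\mathbf f)=\min_\phi w_\phi f_\phi\qquad\text{and}\qquad U(\mathbf f)=\prod_\phi f_\phi^{\,w_\phi/W}.\tag{1}$$
In the second case, $W\ln U$ is the usual logarithmic utility. The problem is
$$\max\ U(\mathbf f)\quad\text{subject to}\quad \boldsymbol\ell(\mathbf f)\le\mathbf s(\boldsymbol\alpha),\quad \boldsymbol\alpha\text{ a schedule on }\mathcal V.\tag{2}$$
For $\mathcal V=\overline{\mathcal V}$, let $U^*>0$ be its value and $\mathbf f^*$ an optimal rate vector. The *relative error* of $\mathbf f$ is $1-U(\mathbf f)/U^*$.

## III. Optimal Scheduling

### A. Introduction

A bound on the number of iterations that does not involve $L$ requires good schedules with few assignments. The next result shows that they exist. It is an approximate counterpart of Theorem 1 of [1].

*Theorem 1:* Let $\mathbf p$ be schedulable.

(a) For $0<\varepsilon<1$, some schedule with at most $\kappa+\lceil36\Delta h/\varepsilon^2\rceil$ assignments has service at least $(1-\varepsilon)\mathbf p$.

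(b) If $\mathbf p=p_0\mathbf 1$ with $p_0>0$, then for each integer $k>\Lambda$ there are $k$ assignments, not necessarily distinct, such that every link is active in at least $p_0(\sqrt k-\sqrt\Lambda)^2$ of them.

The proof is in Section VI-B. For a graph with fractional chromatic number $\chi_f$, part (b) bounds the $j$-fold chromatic number by $1+(\sqrt\Lambda+\sqrt{(j-1)\chi_f})^2$. The case $j=1$ is Wilf's theorem [13].

Theorem 1 starts from a known load vector. In (2) the optimal loads are unknown, and the rest of this section shows how to reach nearly the same bound without them.

### B. Basics

Fix $0<\theta\le1/2$. For $\mathbf c>0$ and $\boldsymbol\nu\ge0$, define
$$H_{\mathbf c}(\boldsymbol\nu)=\frac1\theta\sum_x c_x\sum_{y\in N(x)}\nu_x^{1-\theta}\nu_y^{\theta}.$$
This function is linear in $\mathbf c$, and concave and homogeneous in $\boldsymbol\nu$. A vector $\mathbf z$ is a *$\mathbf c$-guard* if
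$$\boldsymbol\nu\cdot\mathbf z\ge H_{\mathbf c}(\boldsymbol\nu)\quad\text{for all }\boldsymbol\nu\ge0 .$$
A *price vector* for this guard is a vector $\boldsymbol\mu>0$ with $\nabla H_{\mathbf c}(\boldsymbol\mu)\le\mathbf z$. The guard will be the unused service of a schedule.

*Lemma 2:*

(a) Guards are nonnegative. A $\mathbf c$-guard $\mathbf z$ remains a guard if $\mathbf z$ is increased or $\mathbf c$ is decreased. The sum of a $\mathbf c$-guard and a $\mathbf c'$-guard is a $(\mathbf c+\mathbf c')$-guard. For $t>0$, the vector $t\mathbf z$ is a $t\mathbf c$-guard with the same price vectors.

(b) If $c_x\le\Gamma c_y$ for all neighbors $x,y$, then $(\Gamma^\theta\Delta/\theta)\,\mathbf c$ is a $\mathbf c$-guard.

(c) Every guard has a price vector.

The proof is in Section VI-A. One case is particularly simple. If $\theta=1/2$ and $\mathbf c=(t/2)\mathbf 1$, then $H_{\mathbf c}(\boldsymbol\nu)=t\,\boldsymbol\xi^TA\boldsymbol\xi$ with $\xi_x=\sqrt{\nu_x}$. Since $A$ is nonnegative,
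$$\mathbf z\text{ is a }(t/2)\mathbf 1\text{-guard}\iff \operatorname{diag}(\mathbf z)-tA\succeq0.\tag{3}$$
In particular, $t\Lambda\mathbf 1$ is such a guard.

### C. Evaluating Candidate Assignments

For $p,c\ge0$, the parallel sum is $p:c=pc/(p+c)$, with $0:0=0$. It is applied to vectors entrywise. Since $p:c=\min_t\,(t^2p+(1-t)^2c)$, it is nondecreasing, homogeneous and superadditive in $(p,c)$.

*Theorem 3:* Let $\mathbf z$ be a $\mathbf c$-guard with price vector $\boldsymbol\mu$, and let $\mathbf v$ maximize $\boldsymbol\mu\cdot\mathbf v$ over $\overline{\mathcal V}$. Then for every schedulable $\mathbf p$,
$$\mathbf z+\mathbf v-(\mathbf p:\mathbf c)\quad\text{is a }\mathbf c\text{-guard}.$$
If $\theta=1/2$ and $\mathbf c$ is constant, then $\mathbf p:\mathbf c$ can be replaced by $\mathbf p:2\mathbf c$.

The proof is in Section VI-A. When $\mathbf c$ is large compared with $\mathbf p$, the vector $\mathbf p:\mathbf c$ is close to $\mathbf p$. Thus one assignment, chosen without knowledge of $\mathbf p$, lets every link carry almost the additional load $\mathbf p$ and leaves a valid guard.

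### D. Algorithm to Maximize the Throughput

At iteration $n$ we solve, in addition to (2), the *guarded problem*
$$\max\ U(\mathbf f)\quad\text{subject to}\quad \mathbf s(\boldsymbol\alpha)-\boldsymbol\ell(\mathbf f)\text{ is a }\mathbf c_n(\mathbf f)\text{-guard},\quad\boldsymbol\alpha\text{ a schedule on }\mathcal V(n).\tag{4}$$
We consider two rules for $\mathbf c_n$.

*Load-weighted rule.* Let $\theta=1/(2h)$ and
$$\mathbf c_n(\mathbf f)=\frac{\varepsilon_n}{B}\big(\boldsymbol\ell(\mathbf f)+\mathbf b\big),\qquad \varepsilon_n=\sqrt{\frac{B}{n+n_0}},\qquad n_0=64h^2B.$$

*Uniform rule.* Let $\theta=1/2$ and
$$\mathbf c_n=\frac{r_n}{2T_n}\mathbf 1,\qquad r_n=\sqrt{\frac{2(n+1)}{\kappa\Lambda}},\qquad T_n=n+\kappa\Lambda r_n.$$

**Algorithm 1** Computing an Optimal Schedule with Guards

1. Start with $\mathcal V(0)$ and $n=0$.
2. Solve (2) with $\mathcal V=\mathcal V(n)$. Let $\mathbf f(n)$ be the rates, $\boldsymbol\pi$ the multipliers of the link constraints, and $\lambda$ the multiplier of $\sum\alpha_{\mathbf v}\le1$.
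3. Find $\mathbf v'\in\overline{\mathcal V}$ maximizing $\boldsymbol\pi\cdot\mathbf v'$. If $\boldsymbol\pi\cdot\mathbf v'\le\lambda$, stop.
4. Solve (4), and find a price vector $\boldsymbol\mu$ for the resulting guard.
5. Find $\mathbf v\in\overline{\mathcal V}$ maximizing $\boldsymbol\mu\cdot\mathbf v$.
6. Set $\mathcal V(n+1)=\mathcal V(n)\cup\{\mathbf v',\mathbf v\}$, increase $n$ by one, and go to Step 2.

Steps 2 and 3 are those of [1], while Steps 4 and 5 are new. The schedule at iteration $n$ uses at most $\kappa+2n$ assignments.

*Theorem 4:* For any throughput metric and either rule, Algorithm 1 stops after finitely many iterations with $U(\mathbf f(n))=U^*$.

Geometric and $1/n$ error bounds with network-dependent constants are therefore retained, and they need no rank condition. The next theorem is the main result. It holds for any ties in Steps 2–5.

*Theorem 5:* Let $U$ be either metric in (1). Under the load-weighted rule, at every iteration $n\ge1$,
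$$1-\frac{U(\mathbf f(n))}{U^*}\ \le\ \ln\frac{U^*}{U(\mathbf f(n))}\ \le\ 112\sqrt{\frac{\Delta h}{n}}+\frac{512\,\Delta h^4}{n},$$
where $h\le\ln(\Delta+2)$. If instead $\varepsilon_n$ is held at a constant $\varepsilon\in(0,1/(8h)]$, then
$$\ln\frac{U^*}{U(\mathbf f(n))}\le28\varepsilon+2h\left(1-\frac{\varepsilon^2}{4\Delta h}\right)^n .$$

*Theorem 6:* Let $U$ be any throughput metric. Under the uniform rule, at every iteration $n\ge0$,
$$1-\frac{U(\mathbf f(n))}{U^*}\le\sqrt{\frac{8\kappa\Lambda}{n+1}} .$$

Theorems 4 and 6 are proved in Section VI-C, and Theorem 5 in Section VI-D.

### E. Finding New Assignments

Steps 3 and 5 solve the same MWIS problem as [1], with different weights. Step 4 involves only the assignments in $\mathcal V(n)$. For each $\boldsymbol\nu$, the guard inequality is linear in $(\mathbf f,\boldsymbol\alpha)$, so (4) is a convex problem with a compact feasible set. A violated inequality or a price vector is found by maximizing the concave function $H_{\mathbf c}(\boldsymbol\nu)-\boldsymbol\nu\cdot\mathbf z$ over a simplex, on each component of the conflict graph.

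Under the uniform rule, the guard constraint is the single matrix inequality (3). On each component, the squared entries of the Perron eigenvector of $tA-\operatorname{diag}(\mathbf z)$ form a price vector.

## IV. Networks That Require Many Assignments

The following bound applies to all schedules, however they are computed and whatever durations they give to their assignments.

*Theorem 7:* There are constants $c_*,\varepsilon_*,\Delta_*>0$ with the following property. For all $\Delta\ge\Delta_*$ and $0<\varepsilon\le\varepsilon_*$, there is a network with binary conflicts, conflict degree at most $\Delta$, unit data rates and weights, and one two-hop flow through each link, in which every schedule with relative error at most $\varepsilon$ uses at least $c_*\Delta/\varepsilon^2$ assignments. This holds for both metrics in (1).

For proportional fairness, the conclusion also holds for a set of equally weighted one-hop and two-hop flows whose flow-link incidence matrix has a trivial null space.

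The proof is in Section VI-E. Suppose that an algorithm starts with $O(\Delta)$ assignments and adds a bounded number per iteration. Then its worst-case relative error is $\Omega(\sqrt{\Delta/n})$ for $\Delta\ge\Delta_*$ and $n\ge\Delta$. This matches the leading term of Theorem 5 up to a factor of order $\sqrt{\log\Delta}$. For equal link loads, Theorems 1(b) and 7 show that the worst-case number of assignments is $\Theta(\Delta/\varepsilon^2)$.

These networks are built from expanders. They arise in the SINR protocol model of [1] if the channel gains can be chosen freely, but we do not claim that they arise from nodes in the plane.

## V. Conclusions

With fixed routes and exact subproblem solutions, the number of MWIS problems needed for a given relative error can be bounded in terms of the conflict degree alone. For max-min and proportional fair throughput, and for large $\Delta$ and small $\varepsilon$, the worst-case number of iterations is $\Delta/\varepsilon^2$ up to powers of $\log\Delta$.

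It remains to decide whether the logarithms are necessary, and whether networks in the plane admit a faster size-independent rate. The constants have not been optimized, and the algorithm has not been tested numerically.

## VI. Appendix

### A. Proof of Lemma 2 and Theorem 3

*Proof of Lemma 2:* Taking $\boldsymbol\nu$ to be a unit coordinate vector gives $z_x\ge0$. The rest of (a) follows because $H_{\mathbf c}$ is linear and nondecreasing in $\mathbf c$.

For (b), the weighted arithmetic-geometric mean (AM-GM) inequality gives
$$c_x\nu_x^{1-\theta}\nu_y^\theta\le\Gamma^\theta(c_x\nu_x)^{1-\theta}(c_y\nu_y)^\theta\le\Gamma^\theta\big((1-\theta)c_x\nu_x+\theta c_y\nu_y\big).$$
Now sum over ordered pairs of neighbors.

For (c), each component of the conflict graph can be treated separately. An isolated link can be given any positive price. On any other component, let $\boldsymbol\mu$ maximize $H_{\mathbf c}(\boldsymbol\nu)-\boldsymbol\nu\cdot\mathbf z$ over the probability simplex. The maximum $M$ is at most zero.

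If $\boldsymbol\mu$ had a zero entry, there would be neighbors with $\mu_x>0=\mu_y$. Moving a small mass $t$ from $x$ to $y$ would gain order $t^\theta$ and lose $O(t)$, contradicting optimality. So $\boldsymbol\mu>0$, and $\nabla H_{\mathbf c}(\boldsymbol\mu)-\mathbf z$ is constant on the component. By Euler's identity for homogeneous functions, that constant is $M\le0$. ■

*Proof of Theorem 3:* Identify assignments with their supports. Let $I$ be the support of $\mathbf v$, and let $J$ be any assignment.

For $S\subseteq J\setminus I$, let $S'$ be the set of links in $I\setminus J$ that have a neighbor in $S$. We claim that $(I\setminus S')\cup S$ is an assignment. A conflict set inside it is not contained in $I$, so it contains some $x\in S$. Its other members are neighbors of $x$, and hence lie in $S$ or in $I\cap J$. It is then contained in $J$, which is impossible.

Since $I$ has maximum weight, it follows that $\sum_{x\in S}\mu_x\le\sum_{y\in S'}\mu_y$. By the max-flow min-cut theorem, there are numbers $F_{xy}\ge0$, defined for neighbors $x\in J\setminus I$ and $y\in I\setminus J$, such that
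$$\sum_yF_{xy}=\mu_x,\qquad\sum_xF_{xy}\le\mu_y .$$
In particular, $F_{xy}\le\min(\mu_x,\mu_y)\le\mu_x^{1-\theta}\mu_y^\theta$.

Fix $\boldsymbol\nu\ge0$, and put
$$g_x=\nu_x/\mu_x,\qquad D_{xy}=\mu_x^{1-\theta}\mu_y^\theta\big(\sqrt{g_x}-\sqrt{g_y}\big)^2 .$$
Let $\mathbf c'=\mathbf c$ for the first assertion and $\mathbf c'=2\mathbf c$ for the second. For $p_x>0$, let $\beta_x=c'_x/(c'_x+p_x)$. For $0<\beta<1$, expanding $(\beta\sqrt{g_x}-\sqrt{g_y})^2\ge0$ gives
$$\beta g_x-g_y\le\frac{\beta}{1-\beta}\big(\sqrt{g_x}-\sqrt{g_y}\big)^2 .$$
Therefore, if $p_x>0$ for all $x\in J$,
$$\begin{aligned}
\sum_{x\in J}\beta_x\nu_x-\boldsymbol\nu\cdot\mathbf v
&\le\sum_{x\in J\setminus I}\beta_x\nu_x-\sum_{y\in I\setminus J}\nu_y\\
&\le\sum_{x,y}F_{xy}(\beta_xg_x-g_y)
\le\sum_{x\in J\setminus I}\frac{c'_x}{p_x}\sum_{y\in N(x)\cap I}D_{xy}.
\end{aligned}$$

Because $\mathbf p$ is schedulable and subsets of assignments are assignments, there is a random assignment $J$ with $\Pr(x\in J)=p_x$ for all $x$. Taking expectations,
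$$\boldsymbol\nu\cdot(\mathbf p:\mathbf c')-\boldsymbol\nu\cdot\mathbf v\le\sum_{x\notin I}c'_x\sum_{y\in N(x)\cap I}D_{xy}\le\sum_xc_x\sum_{y\in N(x)}D_{xy}.\tag{5}$$
For the second assertion, the last step uses that $D$ is symmetric and that each edge occurs in the middle sum in at most one direction.

Applying AM-GM to $(1-2\theta)g_x+2\theta\sqrt{g_xg_y}$ gives the refined Young inequality of [14],
$$\theta\big(\sqrt{g_x}-\sqrt{g_y}\big)^2\le(1-\theta)g_x+\theta g_y-g_x^{1-\theta}g_y^\theta .$$
Multiply by $c_x\mu_x^{1-\theta}\mu_y^\theta/\theta$ and sum. This shows that the right side of (5) is at most
$$\boldsymbol\nu\cdot\nabla H_{\mathbf c}(\boldsymbol\mu)-H_{\mathbf c}(\boldsymbol\nu)\le\boldsymbol\nu\cdot\mathbf z-H_{\mathbf c}(\boldsymbol\nu).$$
Hence $\boldsymbol\nu\cdot(\mathbf z+\mathbf v-(\mathbf p:\mathbf c'))\ge H_{\mathbf c}(\boldsymbol\nu)$. ■

### B. Proof of Theorem 1

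We first record a consequence of Lemma 2(b). Let $\theta=1/(2h)$ and $\mathbf 0\le\mathbf p\le\mathbf 1$. The entries of $\mathbf p+\mathbf b$ are within a factor $\kappa+1$ of each other, and $(\kappa+1)^\theta\Delta/\theta=2\sqrt e\,\Delta h\le B$. Thus
$$B(\mathbf p+\mathbf b)\text{ is a }(\mathbf p+\mathbf b)\text{-guard}.\tag{6}$$

For (a), let $\eta=\varepsilon/3$, $r=1/\eta$, $k=\lceil B/\eta^2\rceil$ and $\mathbf c=r(\mathbf p+\mathbf b)$. Then $\mathbf p:\mathbf c\ge\frac r{r+1}\mathbf p$. Start from the guard $B\mathbf c$ and apply Lemma 2(c) and Theorem 3 a total of $k$ times. The final guard is nonnegative, so
$$\sum_{i=1}^k\mathbf v_i+rB\,\mathbf b\ge\Big(\frac{kr}{r+1}-rB\Big)\mathbf p\ge k(1-2\eta)\mathbf p .$$
The left side uses total time $k+rB\le k(1+\eta)$. Dividing by $k(1+\eta)$ gives a schedule with service at least $(1-3\eta)\mathbf p$.

For (b), take $\theta=1/2$ and $r=\sqrt{k/\Lambda}-1>0$. By (3), $rp_0\Lambda\mathbf 1$ is an $(rp_0/2)\mathbf 1$-guard. After $k$ applications of the second assertion of Theorem 3,
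$$\sum_{i=1}^k\mathbf v_i\ge p_0\Big(\frac{kr}{r+1}-r\Lambda\Big)\mathbf 1=p_0\big(\sqrt k-\sqrt\Lambda\big)^2\mathbf 1 .\qquad■$$

### C. Proof of Theorems 4 and 6

*Proof of Theorem 4:* This is the usual column generation argument. Since $\mathcal V(0)$ covers all links, Slater's condition holds for (2). So there are multipliers for which the value of (2) equals
$$\sup_{\mathbf f,\boldsymbol\alpha\ge0}\ \Big[U(\mathbf f)-\boldsymbol\pi\cdot\boldsymbol\ell(\mathbf f)+\lambda+\sum_{\mathbf v\in\mathcal V(n)}\alpha_{\mathbf v}(\boldsymbol\pi\cdot\mathbf v-\lambda)\Big].$$
The supremum is finite, so $\boldsymbol\pi\cdot\mathbf v\le\lambda$ on $\mathcal V(n)$. If Step 3 stops, the supremum is unchanged when $\mathcal V(n)$ is replaced by $\overline{\mathcal V}$, and weak duality gives optimality. Otherwise $\mathbf v'\notin\mathcal V(n)$, which can happen only finitely often. ■

From now on, $V_n$ denotes the value of (4). Guards are nonnegative, so $V_n\le U(\mathbf f(n))\le U^*$. It suffices to bound $V_n$ from below.

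*Proof of Theorem 6:* At $n=0$, the uniform schedule with $\mathbf f=0$ is feasible for (4), by (3) and $r_0/T_0=1/(\kappa\Lambda)$.

Let $(\mathbf f,\boldsymbol\alpha)$ be the solution found in Step 4 at iteration $n$, and let $\mathbf z=\mathbf s(\boldsymbol\alpha)-\boldsymbol\ell(\mathbf f)$. Then $T_n\mathbf z$ is an $(r_n/2)\mathbf 1$-guard with price vector $\boldsymbol\mu$. Put $\beta_n=r_n/(r_n+1)$. Since $\boldsymbol\ell(\mathbf f^*)\le\mathbf 1$, we have $\boldsymbol\ell(\mathbf f^*):r_n\mathbf 1\ge\beta_n\boldsymbol\ell(\mathbf f^*)$. By Theorem 3 and (3),
$$T_n\mathbf z+\mathbf v-\beta_n\boldsymbol\ell(\mathbf f^*)+(r_{n+1}-r_n)\Lambda\mathbf 1$$
is an $(r_{n+1}/2)\mathbf 1$-guard.

Use the old schedule for time $T_n$, the assignment $\mathbf v$ for time $1$, and each member of $\mathcal V(0)$ for time $(r_{n+1}-r_n)\Lambda$. The total time is $T_{n+1}$. Dividing by $T_{n+1}$ shows that $(T_n\mathbf f+\beta_n\mathbf f^*)/T_{n+1}$ is feasible for (4) at iteration $n+1$. By superadditivity,
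$$T_{n+1}V_{n+1}\ge T_nV_n+\beta_nU^* .$$
Since $\beta_i\ge1-1/r_i$ and $\sum_{i<n}1/r_i\le\sqrt{2\kappa\Lambda n}$, we obtain
$$T_n(1-V_n/U^*)\le2\sqrt{2\kappa\Lambda(n+1)}.$$
Finally, $T_n\ge n+1$. ■

### D. Proof of Theorem 5

Write $\mathbf m(\mathbf f)=\boldsymbol\ell(\mathbf f)+\mathbf b$ and $\delta_n=\ln(U^*/V_n)$. In both parts of the theorem, $\varepsilon_n$ is nonincreasing and at most $1/(8h)$.

At $n=0$, take the uniform schedule and $\mathbf f=\mathbf f^*/(2\kappa)$. The unused service is at least $\mathbf b/2\ge\varepsilon_0\mathbf m(\mathbf f)$, so this pair is feasible by (6). Hence
$$\delta_0\le\ln(2\kappa)\le2h.\tag{7}$$

Let $(\mathbf f,\boldsymbol\alpha)$ be the solution found in Step 4 at iteration $n$, and suppose that $V_n>0$. Then $\mathbf f>0$, and also $\mathbf f^*>0$. Put
$$\varepsilon=\varepsilon_n,\qquad r=1/\varepsilon,\qquad \tau=\varepsilon/B,\qquad\gamma=\varepsilon^2/B,$$
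$$\mathbf d=\mathbf f^*:r\big(\mathbf f+\mathbf f^*/\kappa\big),\qquad \mathbf f'=(1-\gamma)\mathbf f+\gamma(1-2\varepsilon)\mathbf d .$$
The vector $\mathbf d$ appears only in the analysis. It limits the increase of each flow to what the present guard can absorb.

*Lemma 8:* The rates $\mathbf f'$ are feasible for (4) at iteration $n+1$.

*Proof:* The vector $\mathbf z=\mathbf s(\boldsymbol\alpha)-\boldsymbol\ell(\mathbf f)$ is a $\tau\mathbf m(\mathbf f)$-guard. Since $\tau/\gamma=r$ and $\gamma\le\varepsilon$, the vector $\frac{1-\gamma}{\gamma(1-\varepsilon)}\mathbf z$ is a $\mathbf c$-guard with the same price vector, where
$$\mathbf c=\frac{1-\gamma}{1-\varepsilon}\,r\,\mathbf m(\mathbf f)\ge r\,\mathbf m(\mathbf f).$$
The parallel sum is superadditive and $\boldsymbol\ell(\mathbf f^*)/\kappa\le\mathbf b$, so
$$\boldsymbol\ell(\mathbf d)\le\boldsymbol\ell(\mathbf f^*):r\,\boldsymbol\ell(\mathbf f+\mathbf f^*/\kappa)\le\boldsymbol\ell(\mathbf f^*):\mathbf c .$$
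Apply Theorem 3 with $\mathbf p=\boldsymbol\ell(\mathbf f^*)$ and multiply by $\gamma(1-\varepsilon)$. This shows that
$$\mathbf z_1=(1-\gamma)\mathbf z+\gamma(1-\varepsilon)\big(\mathbf v-\boldsymbol\ell(\mathbf d)\big)$$
is a $(1-\gamma)\tau\mathbf m(\mathbf f)$-guard. Since $\mathbf d\le\mathbf f^*$, (6) shows that $\mathbf z_2=\gamma\varepsilon\,\mathbf m(\mathbf d)$ is a $\gamma\tau\mathbf m(\mathbf d)$-guard.

There is a schedule on $\mathcal V(n+1)$ with service
$$\mathbf s'=(1-\gamma)\mathbf s(\boldsymbol\alpha)+\gamma(1-\varepsilon)\mathbf v+\gamma\varepsilon\mathbf b,$$
and $\mathbf s'-\boldsymbol\ell(\mathbf f')=\mathbf z_1+\mathbf z_2$. This is a guard for
$$\tau\big((1-\gamma)\mathbf m(\mathbf f)+\gamma\mathbf m(\mathbf d)\big)\ge\tau\mathbf m(\mathbf f')\ge\mathbf c_{n+1}(\mathbf f').\qquad■$$

*Lemma 9:* For every flow, $f'_\phi\ge f_\phi^{1-\gamma}\big(e^{-28\varepsilon}f^*_\phi\big)^\gamma$.

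*Proof:* Let $X=f^*_\phi/f_\phi$ and $\psi=X:r(1+X/\kappa)$. Then
$$f'_\phi/f_\phi=1-\gamma+\gamma(1-2\varepsilon)\psi .$$

If $X\le25$, then $\psi\ge X/(1+25\varepsilon)$. Since $\varepsilon\le1/8$, we have $1-2\varepsilon\ge e^{-3\varepsilon}$. Hence $(1-2\varepsilon)\psi\ge e^{-28\varepsilon}X$, and AM-GM gives the claim.

If $X>25$, put $\omega=1+(X^\gamma-1)/\gamma$. It suffices to show that $(1-2\varepsilon)\psi\ge\omega$, since then $f'_\phi/f_\phi\ge X^\gamma$. We have
$$(1-2\varepsilon)\psi\ge\tfrac38\min\{X,\ r(1+X/\kappa)\},$$
and we compare $\omega$ with each term.

First, $\omega$ increases with $\gamma$, and $\gamma\le1/2$. So $\omega\le2\sqrt X-1\le\frac38X$.

Second, $\gamma h\le1$, so $\kappa^\gamma\le1+2\gamma h\le3$. By AM-GM,
$$X^\gamma\le\kappa^\gamma\big(1-\gamma+\gamma X/\kappa\big)\le1-\gamma+2\gamma h+3\gamma X/\kappa .$$
Thus $\omega\le3h(1+X/\kappa)\le\frac38r(1+X/\kappa)$, because $r\ge8h$. ■

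*Proof of Theorem 5:* For either metric in (1), Lemma 9 gives $U(\mathbf f')\ge U(\mathbf f)^{1-\gamma}(e^{-28\varepsilon}U^*)^\gamma$. By Lemma 8 and induction, every $V_n$ is positive and
$$\delta_{n+1}\le\Big(1-\frac{\varepsilon_n^2}{B}\Big)\delta_n+\frac{28\,\varepsilon_n^3}{B}.\tag{8}$$
For constant $\varepsilon_n$, (7) and (8) give the second assertion.

For $\varepsilon_n^2=B/(n+n_0)$, inequality (8) reads
$$(n+n_0)\delta_{n+1}\le(n-1+n_0)\delta_n+28\varepsilon_n .$$
Summing, and using $\sum_{i<n}\varepsilon_i\le2\sqrt{Bn}$, we get $n\delta_n\le2hn_0+56\sqrt{Bn}$. Substituting $B=4\Delta h$ and $n_0=256\Delta h^3$ completes the proof. ■

### E. Proof of Theorem 7

The construction combines the linearity test of [15], the not-all-equal test of [16], degree reduction by expanders [17], and the graph of [18]. It forces every nearly full assignment to resemble a coordinate function on a cube. An average of few coordinate functions then cannot serve the two hops of each flow equally.

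*Expanders.* There are constants $d,\eta>0$ such that, on any number of vertices, some multigraph of degree at most $d$ has at least $\eta|S|$ edges leaving each set $S$ of at most half the vertices [19, Lemma 2.1]. Put $K=1+d/\eta$.

*Lemma 10:* Suppose that all but $u$ vertices of such a graph are labeled, and that adjacent labeled vertices have equal labels. Then some label is carried by all but at most $Ku$ vertices.

*Proof:* Every edge leaving a label class ends at an unlabeled vertex. So the classes with at most half the vertices have total size at most $du/\eta$. There is at most one other class. ■

*Tests.* Let $\Sigma$ consist of the 24 vectors $\sigma\in\{\pm1\}^6$ for which $\sigma_1\sigma_2=\sigma_3$ and $\sigma_4,\sigma_5,\sigma_6$ are not all equal. A *test* is a sequence $t=(t^1,\dots,t^D)\in\Sigma^D$, and there are $Z=24^D$ tests. The $j$th *query* of $t$ is $u_j(t)=(t_j^1,\dots,t_j^D)$. For uniformly random $t$, each query is uniform on $\{\pm1\}^D$. The following lemma is standard [20, Ch. 7].

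*Lemma 11:* Let $g:\{\pm1\}^D\to\{\pm1\}$, and let $\zeta$ be the fraction of tests with $(g(u_1(t)),\dots,g(u_6(t)))\notin\Sigma$. Then for some $i$, the function $g$ differs from the $i$th coordinate function on at most a fraction $7\zeta$ of the cube.

*Proof:* In terms of Fourier coefficients, the two conditions defining $\Sigma$ fail with probabilities
$$\tfrac12\Big(1-\sum_S\hat g(S)^3\Big)\qquad\text{and}\qquad\tfrac14+\tfrac34\sum_S(-\tfrac13)^{|S|}\hat g(S)^2 .$$
Let $Q=\sum_{|S|\ne1}\hat g(S)^2$ and $a=\max_i\hat g(\{i\})$. The second probability is at least $2Q/9$, so $Q\le9\zeta/2$. The first gives $1-2\zeta\le\max(a,0)+Q$. The distance to the nearest coordinate function is $(1-a)/2\le1-\max(a,0)\le7\zeta$. ■

*The network.* Let $\Delta_*=24(1+7d)$, $q=\lfloor\Delta/\Delta_*\rfloor$, $C=49K$ and $\varepsilon_*=1/(160C)$.

Call a test *typical* if its six queries are distinct and each $\sigma\in\Sigma$ occurs in it at least $(1-\varepsilon)D/24$ times. By the law of large numbers, we can fix $D$ so that at least $(1-\varepsilon)Z$ tests are typical. Place an expander on the set of all tests. For each point $u$ of the cube, also place an expander on the *cloud* $\{(t,j):u_j(t)=u\}$.

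There is a link $(t,a,\sigma)$ for each typical test $t$, each *color* $a\in\{1,\dots,q\}$ and each $\sigma\in\Sigma$. Distinct links $(t,a,\sigma)$ and $(t',a',\sigma')$ conflict in the following cases:

1. $t=t'$;
2. $t$ and $t'$ are adjacent in the expander on tests, and $a\ne a'$;
3. some $(t,j)$ and $(t',j')$ are adjacent in a cloud, and $\sigma_j\ne\sigma'_{j'}$.

The degree is at most $24q(1+d+6d)\le\Delta$. Let $\bar\sigma$ be $\sigma$ with its first and third entries negated. Each pair $\{(t,a,\sigma),(t,a,\bar\sigma)\}$ is the path of one flow. All data rates and weights are one.

For each $a$ and $i$, the set $\{(t,a,t^i):t\text{ typical}\}$ is an assignment. The uniform schedule on these assignments gives every link service at least $(1-\varepsilon)/(24q)$. So $U^*\ge(1-\varepsilon)/(24q)$ for both metrics. Since a minimum is at most a geometric mean, the first assertion of Theorem 7 will follow from Lemma 13.

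*Lemma 12:* Let $\mathbf v$ be an assignment, and let $\delta_{\mathbf v}$ be the fraction of all tests that have no active link. There are $a_{\mathbf v}$ and $i_{\mathbf v}$ such that all but a fraction $C\delta_{\mathbf v}$ of the tests $t$ have an active link $(t,a_{\mathbf v},\sigma)$ with $\sigma_1=t_1^{i_{\mathbf v}}$.

*Proof:* Each test has at most one active link. If $(t,a,\sigma)$ is active, label $t$ by $a$, and label $(t,j)$ by $\sigma_j$. By the conflict rules, and because a typical test has distinct queries, Lemma 10 applies to all the expanders.

It gives a color $a_{\mathbf v}$ carried by all but $K\delta_{\mathbf v}Z$ tests. It also gives a function $g$ such that all but $6K\delta_{\mathbf v}Z$ pairs $(t,j)$ carry the label $g(u_j(t))$. Thus $\zeta\le6K\delta_{\mathbf v}$ in Lemma 11, and there is an index $i_{\mathbf v}$ with $g(u_1(t))=t_1^{i_{\mathbf v}}$ for all but $42K\delta_{\mathbf v}Z$ tests. Adding the three exceptional sets gives $49K\delta_{\mathbf v}Z$. ■

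*Lemma 13:* If a schedule with $k$ assignments supports flow rates with geometric mean at least $(1-3\varepsilon)/(24q)$, then $k\ge q/\big(12(128C)^2\varepsilon^2\big)$.

*Proof:* We may scale the schedule so that $\sum\alpha_{\mathbf v}=1$. Let $\mathbf s$ be its service, with $s_{(t,a,\sigma)}=0$ for tests that are not typical. Let $\delta=\sum\alpha_{\mathbf v}\delta_{\mathbf v}$. For each color $a$, define
$$F_a=\frac2Z\sum_{\phi\text{ of color }a}f_\phi,\qquad S_a=\mathbb E_t\sum_\sigma s_{(t,a,\sigma)},\qquad Y_a=\mathbb E_t\Big|\sum_\sigma\sigma_1s_{(t,a,\sigma)}\Big|,$$
where $t$ is uniform over all tests. Then $\sum_aS_a=1-\delta$. The identity $2\min(s,s')=s+s'-|s-s'|$ gives $F_a\le S_a-Y_a$.

Each color has the same number of flows, at least $12(1-\varepsilon)Z$. By AM-GM within each color,
$$\prod_a(qS_a)^{1/q}\ge\prod_a(qF_a)^{1/q}\ge(1-\varepsilon)(1-3\varepsilon)\ge1-4\varepsilon.\tag{9}$$
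Another application of AM-GM gives $\sum_aF_a\ge1-4\varepsilon$. Therefore
$$\delta+\sum_aY_a\le4\varepsilon.\tag{10}$$
By (9) and $\sum_aS_a\le1$, the nonnegative numbers $qS_a-1-\ln(qS_a)$ have average at most $-\ln(1-4\varepsilon)\le8\varepsilon$. Each exceeds $1/6$ when $qS_a\le1/2$. So at most $48\varepsilon q$ colors have $S_a\le1/(2q)$.

Let $k_a$ be the number of assignments in the schedule with $a_{\mathbf v}=a$, and let $\bar S_a$ be their total duration. Fix $\mathbf v$ and $t$, and compare the following vectors indexed by $a$:
$$\sum_\sigma v_{(t,a,\sigma)}\ \text{ with }\ 1_{\{a=a_{\mathbf v}\}},\qquad\text{and}\qquad\sum_\sigma\sigma_1v_{(t,a,\sigma)}\ \text{ with }\ t_1^{i_{\mathbf v}}1_{\{a=a_{\mathbf v}\}} .$$
In each pair, the vectors agree unless $t$ is exceptional in Lemma 12, and they always differ by at most $2$ in $\ell_1$ norm. Averaging over $\mathbf v$ and $t$ and using (10),
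$$\sum_a|S_a-\bar S_a|\le8C\varepsilon,\qquad\sum_a\mathbb E_t\Big|\sum_{\mathbf v:\,a_{\mathbf v}=a}\alpha_{\mathbf v}t_1^{i_{\mathbf v}}\Big|\le\sum_aY_a+2C\delta\le8C\varepsilon.\tag{11}$$

By the first inequality in (11), at most $32C\varepsilon q$ colors have $|S_a-\bar S_a|>1/(4q)$. Since $48\varepsilon+32C\varepsilon\le1/2$, at least $q/2$ colors have $\bar S_a\ge1/(4q)$. At most $q/4$ colors have $k_a>4k/q$. So at least $q/4$ colors satisfy both $\bar S_a\ge1/(4q)$ and $k_a\le4k/q$.

The variables $t_1^1,\dots,t_1^D$ are independent uniform signs. Khintchine's inequality states that $\mathbb E|\sum_ia_it_1^i|\ge(\sum_ia_i^2/3)^{1/2}$. For color $a$, the coefficients in (11) sum to $\bar S_a$, and at most $k_a$ of them are nonzero. By Cauchy–Schwarz, the expectation for that color is at least $\bar S_a/\sqrt{3k_a}$. Hence
$$8C\varepsilon\ge\frac q4\cdot\frac1{4q}\sqrt{\frac q{12k}},$$
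which is the stated bound. ■

*Proof of Theorem 7:* Since $q\ge\Delta/(2\Delta_*)$, Lemma 13 gives the first assertion.

For the second, replace each flow by $M$ copies and add a one-hop flow on every link. The incidence matrix now contains an identity matrix, so its null space is trivial. The one-hop flows form a fraction $\omega=2/(M+2)$ of all flows.

Give time $1-\varepsilon/2$ to the uniform schedule constructed above, and time $\varepsilon/2$ to a coloring that serves the one-hop flows. This shows that
$$\liminf_{M\to\infty}MU^*\ge\frac{(1-\varepsilon/2)(1-\varepsilon)}{24q}.$$
For any feasible rates, merge the copies of each two-hop flow, and let $\Theta$ be the geometric mean of the merged rates. One-hop rates are at most one, so AM-GM gives $MU\le\Theta^{1-\omega}M^\omega$.

As $M\to\infty$, we have $\omega\to0$ and $M^\omega\to1$. Moreover, $(1-\varepsilon/2)(1-\varepsilon)^2>1-3\varepsilon$. So for a sufficiently large fixed $M$, relative error at most $\varepsilon$ implies $\Theta\ge(1-3\varepsilon)/(24q)$, and Lemma 13 applies. ■
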